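# Online Apprenticeship Learning from a Linearly Optimal Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of Online Apprenticeship Learning (OAL) contains a term that is linear in the number of episodes, because only $N$ demonstrations are available. We ask how far this term can be reduced when the expert is optimal for a cost that is linear in $d$ known features, and we determine the answer up to universal constants. For an MDP with $S$ states, $A$ actions and horizon $H$, let $D=H\min\{S,\,d\ln(2+SA/d)\}$. The optimal regret per episode over bounded costs is
$$H\min\big\{1,\ \sqrt{S/N},\ \sqrt{SD}/N,\ D/N\big\}.$$
In large MDPs this is logarithmic in $S$, but it is quadratic in the horizon even with two features and known transitions. We then show that polynomial-time learners cannot obtain this gain. When $S$ and $H$ are polynomially related and one-way functions exist, two-feature optimality saves them less than any power of $S$. If local pseudorandom generators exist, it saves them only a constant factor, and the linear term of OAL is optimal among such learners for $N\le SH$. Both lower bounds use an MDP whose Bellman equations evaluate an arbitrary maxout network on the cost weights.

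## 1 Introduction

In Reinforcement Learning, an agent acts in a Markov Decision Process (MDP) so as to minimize a given cost. Often nobody can write that cost down, although someone can demonstrate good behaviour. *Behavioural Cloning* (BC) fits a policy to the demonstrated actions. *Apprenticeship Learning* (AL; Abbeel and Ng 2004; Syed and Schapire 2008) instead seeks a policy that does nearly as well as the expert under every cost in a known set.

Shani, Zahavy and Mannor (2022) studied AL for an agent that is judged while it learns. Over $K$ episodes and all bounded costs, their OAL algorithm has regret
$$\tilde O\big(\sqrt{H^4S^2AK}+K\sqrt{H^3SA/N}\big).$$
The second term dominates in the long run. It is informative only when there are more demonstrations than states.

Their paper also points to a way around this term. Its appendix suggests that optimality for a cost in a small set regularizes the class of possible experts. In its experiments, linear costs did nearly as well as neural ones. The proposed explanation is that a linear cost can induce the right policy even when the true cost is not linear. This leads to a precise question: *if the expert is optimal for some linear cost, how well can it be imitated on all costs?*

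In this work, we answer the question both for unrestricted and for polynomial-time learners. Since the cost has $d$ parameters, one might hope that about $d$ demonstrations suffice. We show that the right quantity is $D=H\min\{S,d\ln(2+SA/d)\}$, and we find the minimax regret as a function of all the parameters (Theorem 1). The reason is that each step of a stochastic MDP can expose new digits of the cost weights.

The MDP can also compute with these digits, so it can make the optimal actions pseudorandom. An efficient learner then gains essentially nothing from knowing that the expert is optimal, even if it knows the transitions and there are only two features (Theorem 2).

## 2 Preliminaries

We consider MDPs with $S$ states, horizon $H$, a fixed initial state and transition kernel $p_h(\cdot\mid s,a)$. Each step–state pair has a known nonempty set of at most $A$ actions. The occupancy measure $\mu^\pi_h(s,a)$ is the probability that policy $\pi$ is at $(s,a)$ at step $h$. The value of $\pi$ under a cost $c$ is $\langle c,\mu^\pi\rangle$.

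The learner knows features $\phi_h(s,a)\in\mathbb R^d$ of Euclidean norm at most 1. For $w\in\mathbb R^d$, let $c_w=w\cdot\phi$, and let $Q^w$ and $V^w$ be its optimal value functions. Our hard instances use features that depend only on the state. The symbols $O,\Omega,\Theta$ hide no logarithms.

### 2.1 Apprenticeship Learning

The learner receives $N$ independent trajectories of an expert $\pi^E$, whose occupancy measure is $\mu^E$. It then plays policies $\pi_1,\dots,\pi_K$ without observing costs. We use two of the cost sets of Shani et al., each with an associated seminorm.

**Bounded costs.** $\mathcal C_b$ contains all costs with values in $[0,1]$, and $\|x\|_{\mathcal C_b}=\frac12\|x\|_1$.

**Linear costs.** $\mathcal C_l=\{c_w:\|w\|_2\le1\}$, and $\|x\|_{\mathcal C_l}=\big\|\sum_{h,s,a}x_h(s,a)\phi_h(s,a)\big\|_2$.

The AL regret is
$$\mathrm{Reg}_{\mathcal C}(K)=\max_{c\in\mathcal C}\sum_{k=1}^K\langle c,\mu^{\pi_k}-\mu^E\rangle=\Big\|\sum_{k=1}^K(\mu^{\pi_k}-\mu^E)\Big\|_{\mathcal C}.$$

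OAL matches the empirical occupancy measure $\hat\mu^E$, and the linear term in its analysis is $2K\|\hat\mu^E-\mu^E\|_{\mathcal C}$. For a deterministic expert, the expectation of this term is $O(KH\min\{1,\sqrt{S/N}\})$ for $\mathcal C_b$ and $O(KH/\sqrt N)$ for $\mathcal C_l$.

## 3 Linearly Optimal Experts

Every policy is optimal for the zero cost, so an optimality assumption must exclude ties.

**Definition 1 (Linearly Optimal Expert).** A deterministic policy $\pi$ is *linearly optimal* if there is a $w$ such that $\pi_h(s)$ is the unique minimizer of $Q^w_h(s,\cdot)$ for all $h,s$. We write $\Pi(p,\phi)$ for the set of these policies. The policy has *gap* $\Delta$ if $w$ can be chosen with $\|w\|_2=1$ so that every other action has a $Q^w$-value larger by at least $\Delta$.

This class can be far smaller than the class of all deterministic policies.

**Lemma 1.** If $d\le S$, then $\ln|\Pi(p,\phi)|\le 3dH\ln(2+SA/d)$.

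We therefore define $D=H\min\{S,\ d\ln(2+SA/d)\}$. Our results are expressed through the rates
$$R_{\mathcal C_b}(n)=H\min\Big\{1,\sqrt{\tfrac SN},\tfrac{\sqrt{Sn}}N,\tfrac nN\Big\},\qquad R_{\mathcal C_l}(n)=H\min\Big\{\tfrac1{\sqrt N},\tfrac{\sqrt n}N\Big\}.$$
Here $n$ measures how many bits of the expert are unknown. Without the optimality assumption, its role is played by $SH$.

### 3.1 Cloning and Matching Scheme

Algorithm 1 first clones the expert within $\Pi(p,\phi)$. It then estimates only the difference between the expert and the clone, which has low variance when the two rarely disagree. This is a version of the replay estimators of Rajaraman et al. (2020) and Swamy et al. (2022).

**Algorithm 1: Cloning and Matching**

1. Split the demonstrations into halves of sizes $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$.
2. Choose any $\hat\pi\in\Pi(p,\phi)$ that agrees with the first half. If $\mathcal C=\mathcal C_b$ and $\min\{D,N\}\le S$, play $\hat\pi$ in all episodes and skip the remaining steps.
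3. For each trajectory in the second half, let $\tau$ be the first step at which it disagrees with $\hat\pi$. Let $X$ be the indicator vector of its state–action pairs at steps $h\ge\tau$. Let $Y$ be the occupancy measure, at those steps, of $\hat\pi$ started from $s_\tau$ at step $\tau$. If there is no disagreement, set $X=Y=0$.
4. Let $\tilde\mu$ be $\mu^{\hat\pi}$ plus the average of $X-Y$. In all episodes, play a policy that minimizes $\|\mu^\pi-\tilde\mu\|_{\mathcal C}$.

### 3.2 The Optimal Regret

Our **first main result** shows that no learner improves on this scheme by more than a constant.

**Theorem 1.** Let $S\ge64$, $A\ge2$, $H\ge4$ and $N,K\ge1$. Let $\mathcal C=\mathcal C_b$ and $d\ge2$, or $\mathcal C=\mathcal C_l$ and $d\ge3$. For learners that know $p$,
$$\inf_{\text{learner}}\ \sup_{p,\ \phi,\ \pi^E\in\Pi(p,\phi)}\mathbb E\,\mathrm{Reg}_{\mathcal C}(K)=\Theta\big(K\,R_{\mathcal C}(D)\big),$$
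with universal constants. If $p$ is unknown, the lower bound still holds, and some learner achieves $\limsup_{K\to\infty}\mathbb E\,\mathrm{Reg}_{\mathcal C}(K)/K=O(R_{\mathcal C}(D))$ on every instance.

For bounded costs and $S,N\ge D$, the regret per episode is of order $dH^2\ln(2+SA/d)/N$. Linear optimality thus removes the polynomial dependence on $S$, even for nonlinear costs. It does not remove the quadratic dependence on the horizon. In this regime, the lower bound even holds for a single bounded cost under which the expert is also optimal (Appendix A.3).

For linear costs, the familiar $1/\sqrt N$ rate of feature matching improves to a $1/N$ rate, but only once $N$ exceeds $D$.

### 3.3 The Optimal Regret of Efficient Learners

Step 2 of Algorithm 1 is a search over an exponentially large class. We now show that no efficient method can replace it. A learner is *efficient* if it outputs each $\pi_k$ as a table and runs in time polynomial in $N$, $K$ and the bit length of $(p,\phi)$. It is given $p$ and may play any policies.

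Call a family of random strings *pseudorandom* if every family of polynomial-size circuits distinguishes it from uniform with advantage tending to zero. We use either of two standard assumptions.

**One-way functions.** There is a function that is one-way against polynomial-size circuits.

**Local generators** (Goldreich 2000; Applebaum 2013). For every integer $a\geq1$ there are a constant $t$ and maps $\{0,1\}^\kappa\to\{0,1\}^{\kappa^a}$, $\kappa\ge1$, whose output on a uniform seed is pseudorandom and whose output bits each depend on at most $t$ seed bits.

**Theorem 2.** Fix $\epsilon\in(0,1)$. Let $H\ge S^\epsilon$, $N$ and $K$ be polynomially bounded functions of $S$, and let $A=2$. Let $d=2$ for $\mathcal C_b$ and $d=3$ for $\mathcal C_l$. For every efficient learner and all large $S$, there is an instance with a linearly optimal expert such that:

(a) if one-way functions exist, $\mathbb E\,\mathrm{Reg}_{\mathcal C}(K)=\Omega\big(K R_{\mathcal C}(S^{1-\epsilon}H)\big)$;

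(b) if local generators exist, $\mathbb E\,\mathrm{Reg}_{\mathcal C}(K)=\Omega\big(K R_{\mathcal C}(SH)\big)$.

If up to $S^\epsilon$ features are allowed, (b) holds for every polynomially bounded $H\ge4$, with an expert of gap $\Omega(1/(N\sqrt d))$. The constants may depend on $\epsilon$, the polynomial bounds and the generator.

Conversely, an efficient learner achieves $O(KR_{\mathcal C}(SH))$ for every deterministic expert, optimal or not.

For $N\le SH$, the rate $R_{\mathcal C}(SH)$ is the one obtained by matching the empirical occupancy measure. Under (b), the linear term of OAL is therefore optimal among efficient learners in this range.

The two theorems can be very far apart. Take bounded costs, two features, $H=S^{0.1}$ and $N=S^{0.5}$. Algorithm 1 has regret $O(KH\,S^{-0.4}\ln S)$. If one-way functions exist, every efficient learner has regret $\Omega(KH)$, the largest possible order.

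Both lower bounds follow the same three steps, which are proved in Appendix A.

**Step (i).** A Bellman backup takes a minimum of averages. Differences of such averages give arbitrary linear combinations, so an MDP can evaluate a maxout network on $w$. We let the outputs of the network determine the optimal actions at rare decision points. The states that carry out the computation are so unlikely that the demonstrations usually miss them.

**Step (ii).** Each decision leads to an absorbing state. If the unobserved decisions look like independent coin flips, the learner cannot match the expert on those states.

**Step (iii).** For Theorem 1, the network outputs $\Omega(D)$ binary digits of $w$. For Theorem 2, it uses the digits as a seed and outputs a much longer pseudorandom string.

## 4 Discussion and Related Work

**The role of the gap.** The following lemma describes what changes when the optimal actions are well separated.

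**Lemma 2.** At most $(1+2H/\Delta)^d$ policies have gap $\Delta$. If the expert has gap $\Delta$, then every sequence of policies satisfies $\mathrm{Reg}_{\mathcal C_b}(K)\le\frac H\Delta\,\mathrm{Reg}_{\mathcal C_l}(K)$.

By the first claim, the factor $H$ in $D$ requires gaps that are exponentially small in $H$. The instances of Theorem 1 do have such gaps. By the second claim, feature matching has regret $O(KH^2/(\Delta\sqrt N))$ on all bounded costs, which gives one rigorous form of the explanation offered by Shani et al.

Unrestricted learners thus need a number of demonstrations that is logarithmic in $1/\Delta$, whereas the guarantee for feature matching is polynomial in $1/\Delta$. Theorem 2, with $H=4$ and $N=S$, shows that efficient learners cannot avoid a polynomial dependence if local generators exist.

**The role of random transitions.** Suppose that only the initial state is random, as in the usual MuJoCo tasks. The expert's trajectory is then a multiclass linear prediction from that state. The compression scheme of Daniely and Shalev-Shwartz (2014) learns it with error $\tilde O(d/N)$. Random transitions therefore cost a further factor of about $H$.

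**On unknown transitions.** The limit in Theorem 1 cannot be made uniform in $p$. Given any deterministic expert, append one step and one absorbing state with feature 1, and give all other states feature 0. Let every non-expert action lead to the new state with probability $\eta$. The expert becomes linearly optimal, yet $K$ episodes are unlikely to reveal the change if $\eta\ll1/(KH)$. Our results concern the linear term of the regret. For the interaction term, see Xu et al. (2023).

**Differences from earlier bounds.** For deterministic experts and known transitions, Rajaraman et al. (2020, 2021) proved an upper bound of $O(SH^{3/2}/N)$ and a lower bound of $\Omega(H^{3/2}/N)$. The later paper also shows that optimality for the evaluated cost helps in certain three- and four-state MDPs. Our rare decision points and absorbing states adapt its lower bound. Our task is to make all of these decisions optimal for a cost with few parameters.

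Foster, Block and Misra (2024) analyze BC over finite policy classes, and our bound for Step 2 is of that kind. Swamy et al. (2022) consider experts that maximize a linear score at each step. That assumption differs from ours, since a linear cost need not have a $Q$-function that is linear in the features. Lazzati, Mutti and Metelli (2024) prove an $\Omega(S)$ lower bound for the different task of recovering all compatible rewards. To our knowledge, neither the minimax AL regret for linearly optimal experts nor its computational counterpart was known. We leave open the case of $\mathcal C_l$ with $d=2$.

**On the techniques.** Layerwise counting and bit extraction come from the VC theory of neural networks (Bartlett, Maiorov and Meir 1998). The corresponding region counts for maxout networks are due to Montúfar et al. (2014) and Montúfar, Ren and Zhang (2022). Tamar et al. (2016) wrote value iteration as a network, and Lemma 4 goes in the opposite direction. Papadimitriou and Tsitsiklis (1987) encoded Boolean circuits in MDPs. Hardness of learning from pseudorandomness goes back to Valiant (1984), and Daniely and Vardi (2021) derive such results from local generators.

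## Appendix A: Analysis

Section A.1 proves the upper bounds. Sections A.2 and A.3 carry out Steps (i) and (ii). Sections A.4 and A.5 supply the networks for the two theorems. Standard facts are collected in Appendix B.

### A.1 Upper Bounds

**Proof of Lemma 1.** Fix the actions of a policy at all steps after $h$. For every $w$ under which those actions are optimal, $Q_h^w(s,a)=w\cdot\psi(s,a)$. Here $\psi(s,a)$ is the expected sum of features from step $h$ onward under the fixed actions, so it does not depend on $w$.

The unique optimal actions at step $h$ are determined by which of the at most $SA^2$ numbers $w\cdot(\psi(s,a)-\psi(s,a'))$ are negative. By Fact 1, there are at most $\big(e(1+SA^2/d)\big)^d$ possibilities. Multiplying over $h=H,\dots,1$ gives
$$\ln|\Pi(p,\phi)|\le dH\big(1+\ln(1+SA^2/d)\big).$$
For $d\le S$ we have $SA^2/d\le(SA/d)^2$ and $2+SA/d>e$, which proves the claim. ∎

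**Lemma 3 (Estimation).** Fix a deterministic $\hat\pi$, and let $q$ be the probability that an expert trajectory disagrees with it. Then
$$\|\mu^{\hat\pi}-\mu^E\|_{\mathcal C_b}\le Hq,\qquad \mathbb E\|\tilde\mu-\mu^E\|_{\mathcal C_b}\le H\sqrt{\tfrac{Sq}{N_2}},\qquad \mathbb E\|\tilde\mu-\mu^E\|_{\mathcal C_l}\le2H\sqrt{\tfrac q{N_2}}.$$

*Proof.* Couple the two policies until their first disagreement. The Markov property gives $\mu^E-\mu^{\hat\pi}=\mathbb E[X-Y]$. Each of $\mathbb EX_h$ and $\mathbb EY_h$ has mass at most $q$, which gives the first bound.

Both policies are deterministic, so each of $X_h$ and $Y_h$ is supported on a fixed set of at most $S$ pairs. Their coordinates lie in $[0,1]$, so each variance is at most the corresponding mean. By Cauchy–Schwarz, each empirical average has expected $\ell_1$ error at most $\sqrt{Sq/N_2}$. Summing over $h$ gives the second bound.

Finally, the feature vector of $X-Y$ has second moment at most $4H^2q$, which gives the third bound. ∎

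**Upper bound in Theorem 1.** The regret is at most $2KH$, which covers $N=1$. Let $N\ge2$.

A policy that agrees with the first half can differ from the expert only at step–state pairs absent from that half. Hence
$$\mathbb Eq\le\sum_{h,s}\mu_h^E(s)\big(1-\mu^E_h(s)\big)^{N_1}\le SH/N_1.\tag{A.1}$$
A union bound also gives $\Pr(q>u)\le|\Pi(p,\phi)|e^{-N_1u}$. Integrating over $u$,
$$\mathbb Eq\le\big(1+\ln|\Pi(p,\phi)|\big)/N_1.\tag{A.2}$$

The function $d\mapsto d\ln(2+SA/d)$ is increasing and exceeds $S$ at $d=S$. So either $D=SH$ and (A.1) applies, or $d<S$ and Lemma 1 applies to (A.2). With $n=\min\{D,N\}$, both cases give $\mathbb Eq=O(n/N)$.

The triangle inequality bounds the regret of Step 4 by $2K\|\tilde\mu-\mu^E\|_{\mathcal C}$. By Lemma 3 and Jensen's inequality, the expected regret per episode is therefore
$$O\Big(\tfrac HN\min\{n,\sqrt{Sn}\}\Big)\ \text{ for }\mathcal C_b,\qquad O\Big(\tfrac HN\sqrt n\Big)\ \text{ for }\mathcal C_l.$$
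These are the rates $R_{\mathcal C}(D)$.

If $p$ is unknown, play uniformly for $\lceil\sqrt K\rceil$ episodes and form the empirical kernel $\hat p$ on the visited triples $(h,s,a)$. Run Algorithm 1 with $\hat p$, acting arbitrarily if it is undefined. As $K\to\infty$, all reachable triples are visited with probability tending to one, and $\hat p\to p$ on them in probability. Unreachable states can be discarded, since they affect no reachable value.

The expert's optimality is a finite set of strict inequalities that are continuous in the kernel. Hence $\pi^E\in\Pi(\hat p,\phi)$ with probability tending to one. This class is independent of the demonstrations and obeys Lemma 1, so the bound on $\mathbb Eq$ still holds. Using $\hat p$ in Steps 3 and 4 changes all occupancy measures by $o(1)$, uniformly over policies. As the regret per episode is bounded, the claim follows. ∎

**Upper bound in Theorem 2.** Replace Step 2 by choosing any deterministic table that agrees with the first half, and always run Steps 3 and 4. Then $\mathbb Eq=O(\min\{1,SH/N\})$ by (A.1). Lemma 3 and the trivial bound $2KH$ give $O(KR_{\mathcal C}(SH))$. Step 3 is a forward recursion. Step 4 is a linear or convex quadratic program over occupancy measures. ∎

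**Proof of Lemma 2.** Each $Q_h^w(s,a)$ is $H$-Lipschitz in $w$. If unit vectors $w,w'$ induce different policies of gap $\Delta$, then some difference of two $Q$-values changes by at least $2\Delta$. Thus $\|w-w'\|_2\ge\Delta/H$, and comparing volumes of balls gives the count.

Let $q_k$ be the probability that $\pi_k$ ever takes a non-expert action. Coupling gives $\|\mu^{\pi_k}-\mu^E\|_{\mathcal C_b}\le Hq_k$. Telescoping the Bellman equations gives
$$\langle c_w,\mu^{\pi_k}-\mu^E\rangle=\mathbb E^{\pi_k}\sum_h\big(Q^w_h(s_h,a_h)-V^w_h(s_h)\big)\ge\Delta q_k.$$
Summing over $k$ completes the proof. ∎

### A.2 Embedding a Network in an MDP

A *network* has real inputs $x_1,\dots,x_m$ and layers $1,\dots,L$. An *affine function of layer $\ell$* is an affine function of the inputs and of the outputs of that layer. Layer 0 has no units. Each unit of layer $\ell\ge1$ outputs the minimum of at most $A$ affine functions of layer $\ell-1$. Up to signs, this is a maxout network.

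We designate $n$ affine functions of layers $1,\dots,L$ as *taps*. The network has *width* $W$ if each layer has at most $W$ units and at most $W$ taps. It *generates* $\mathcal E\subseteq\{0,1\}^n$ if, for every $e\in\mathcal E$, there is an input at which the taps equal $e$ and every minimum is attained uniquely.

**Lemma 4 (Embedding).** Suppose a network with $m$ inputs, width $W$ and depth $1\le L\le H/2-1$ generates $\mathcal E\subseteq\{0,1\}^n$. Split $\{1,\dots,n\}$ into $G$ groups, and let $0<\rho\le1/n$ and $0<\eta<1$. There is an MDP with $3W+2G+m+3$ states and $m+1$ features such that:

1. It has $n$ step–state pairs, called *decision points*, with actions 0 and 1. An episode can leave the initial state only for a decision point, and it reaches each one with probability $\rho$ under every policy.
2. Action $b$ at point $i$ of group $g$ leads with probability $1-\eta$ to an absorbing state $(g,b)$, where the episode spends its last $t_i\ge H/2$ steps. Otherwise it leads into a closed set of other states, the *core*.
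3. For each $e\in\mathcal E$, some $\pi^e\in\Pi(p,\phi)$ plays $e_i$ at every point $i$.

If the network, $\rho$ and $\eta$ are rational, the bit length of the MDP is polynomial in theirs and in $H$.

*Proof.* The core consists of absorbing states $z,f_0,\dots,f_m$ and states $v_j,r_j$ for $j\le W$. State $f_i$ has the $i$-th standard basis vector as its feature, and all other states have feature zero. The remaining states are the initial state, $W$ states that hold the decision points, and the $2G$ states $(g,b)$. Wherever nothing else is specified, a state has one action, which leads to $z$.

Let $w=(1,x_1,\dots,x_m)$, and place layer $\ell$ at step $h_\ell=L+3-\ell\le H$. We define the transitions inductively so that the following holds.

> For every affine function $F$ of layer $\ell$, there is a vector $\alpha_F$ on the core, with entries summing to zero, such that $\langle\alpha_F,V^w_{h_\ell}\rangle=F$ for all inputs $x$.

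At every step, $V_h^w(f_i)-V_h^w(z)=(H-h+1)w_i$. This represents the constant function and the inputs, and it settles the case $\ell=0$.

Suppose unit $j$ of layer $\ell$ outputs $\min_aF_a$. Let $u$ be the uniform distribution on $z$ and the supports of the vectors $\alpha_{F_a}$. Let $\lambda\le1$ be the largest power of two for which all the vectors $u+\lambda\alpha_{F_a}$ are nonnegative. These vectors are then probability distributions.

At step $h_\ell$, give action $a$ at $v_j$ the next-state law $u+\lambda\alpha_{F_a}$, and give $r_j$ a single action with law $u$. Then
$$Q^w_{h_\ell}(v_j,a)=V^w_{h_\ell}(r_j)+\lambda F_a,\qquad V^w_{h_\ell}(v_j)-V^w_{h_\ell}(r_j)=\lambda\min_aF_a.$$
So $(\delta_{v_j}-\delta_{r_j})/\lambda$ represents the output of the unit. Taking linear combinations completes the induction.

For a tap $T_i$ of layer $\ell$, put point $i$ at step $h_\ell-1\ge2$. Choose $u$ and $\lambda$ in the same way for the vector $\alpha_{1-2T_i}$. Conditional on entering the core, let action 0 have law $u$ and action 1 have law $u+\lambda\alpha_{1-2T_i}$. The states $(g,b)$ have value zero, so at this point
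$$Q^w(1)-Q^w(0)=\eta\lambda(1-2T_i).$$
At an input that produces $e$, action $e_i$ is therefore uniquely optimal. The only other states with several actions are the $v_j$, and their optimal actions are unique by assumption. This proves property 3.

We have $t_i=H-h_\ell+1\ge H-L-1\ge H/2$. The initial state has one action. If it holds mass $M_h$ at step $h$, it moves to each point of step $h+1$ with probability $\rho/M_h$, and otherwise stays. This is possible because $n\rho\le1$.

Finally, $\log(1/\lambda)$ grows by only a polynomial amount per layer, which gives the bound on the bit length. ∎

### A.3 From Hidden Bits to Regret

**Lemma 5 (Hidden Bits).** Let $S\ge64$. Suppose a network with $m,W\le S/8$ and $1\le L\le H/2-1$ generates the support of a random string $e\in\{0,1\}^{n_0}$. Let $d\ge m+1$ for $\mathcal C_b$ and $d\ge m+2$ for $\mathcal C_l$.

1. If $e$ is uniform, every learner has expected regret $\Omega(KR_{\mathcal C}(n_0))$ against some linearly optimal expert.
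2. Suppose that $e$ is pseudorandom, and that $H$, $N$, $K$ and the bit length of the network are polynomial in $S$. Then the same bound holds for every efficient learner and all large $S$.

*Proof.* Let $n_1=\min\{n_0,N\}$. Take $G=\min\{n_1,\lfloor S/8\rfloor\}$ for $\mathcal C_b$ and $G=1$ for $\mathcal C_l$. Let $\nu=\lfloor n_1/G\rfloor$, and keep the first $n=G\nu\ge n_1/2$ taps, in groups of size $\nu$.

Apply Lemma 4 with $\rho=1/(4N)$ and $\eta=1/(100N)$. This uses at most $6S/8+3\le S$ states. For $\mathcal C_l$, add the indicator of state $(1,1)$ as a further feature, to which the experts give weight zero. Pad with unreachable states and zero features as needed.

**The regret.** Let $y_i$ be the learner's probability of action 1 at point $i$, averaged over the $K$ episodes, and set
$$Z_g=\sum_{i\in g}t_i(y_i-e_i).$$
Per episode, the learner's expected time in $(g,1)$ exceeds that of $\pi^e$ by $(1-\eta)\rho Z_g$. The excess in $(g,0)$ is the negative of this. For $\mathcal C_b$, put cost 1 on the state with positive excess in each group. For $\mathcal C_l$, put weight $\pm1$ on the added feature. In both cases,
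$$\mathrm{Reg}_{\mathcal C}(K)\ge K(1-\eta)\rho\sum_g|Z_g|.\tag{A.3}$$

**The ideal run.** For any $e\in\{0,1\}^n$, generate the demonstrations by playing $e_i$ at point $i$ and always moving on to the absorbing state. Then run the learner in the actual MDP. For $e$ in the generated set, this ideal run can be coupled with the true run against $\pi^e$. The two differ only if a demonstration enters the core, which has probability at most $Nn\rho\eta\le1/400$.

**Uniform strings.** Consider the ideal run with uniform $e$, and fix a group $g$. Let $U$ be the set of its points that appear in no demonstration. Each point appears with probability at most $1/4$, so Markov's inequality gives $\Pr(|U|\ge\nu/2)\ge1/2$.

The MDP does not depend on $e$, so interaction reveals nothing further about it. Given the demonstrations, the interactions and the learner's randomness, the bits in $U$ remain independent and uniform. Conditionally, $Z_g$ is a constant plus a sum of independent random signs with weights $t_i/2\ge H/4$.

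When $|U|\ge\nu/2$, this sum has variance at least $\nu H^2/32$. Fact 2 then gives
$$\Pr\big(|Z_g|\ge H\sqrt\nu/8\big)\ge\tfrac12\cdot\tfrac1{24}=\tfrac1{48}.\tag{A.4}$$

**Pseudorandom strings.** In case 2, a polynomial-size circuit can take $e$ as input, simulate the ideal run up to negligible sampling error, and test the event in (A.4). It needs only $e$ and the MDP, not the cost weights. For large $S$, replacing the uniform string by the pseudorandom one therefore changes the probability by at most $1/400$, for every $g$.

**Conclusion.** In either case, the event in (A.4) has probability at least $1/48-2/400>1/100$ in the true run. By (A.3), the expected regret, averaged over $e$, is at least
$$K\cdot\frac{0.99}{4N}\cdot G\cdot\frac{H\sqrt\nu}{800}\ \ge\ \frac{KH\sqrt{nG}}{4000N}=\Omega\big(KR_{\mathcal C}(n_0)\big).$$
Some $e$ attains this average. ∎

For $\mathcal C_b$ we may instead take $\nu=1$, which gives $\Omega(KH\min\{n_0,N,S\}/N)$. The cost in (A.3) is then the indicator of the states $(g,1-e_g)$. It does not depend on the learner, and the expert pays zero under it. With Section A.4, this proves the single-cost claim made after Theorem 1.

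### A.4 Lower Bound in Theorem 1

**Lemma 6 (Digit Extraction).** Let $k,L\ge1$, $B=2^k$ and $r=\lceil(B-1)/(A-1)\rceil$. A network with one input, depth $L$ and width $1+(k+1)r$ generates $\{0,1\}^{kL}$.

*Proof.* Read the desired string as digits $j_1,\dots,j_L\in\{0,\dots,B-1\}$. Define $\xi_{L+1}=1/2$ and $\xi_\ell=(j_\ell+\xi_{\ell+1})/B$, and take $\xi_1$ as the input. Then $\lfloor B\xi_\ell\rfloor=j_\ell$, and $B\xi_\ell$ is at distance at least $B^{-L}/2$ from every integer.

Suppose $\xi_\ell$ is available as an affine function of layer $\ell-1$. Then so are the numbers
$$y_j=4B^L\big(j(j+1)/2-jB\xi_\ell\big),\qquad 0\le j<B.$$
The difference $y_j-y_{j-1}=4B^L(j-B\xi_\ell)$ is at most $-2$ for $j\le j_\ell$ and at least $2$ for $j>j_\ell$. For any $\gamma\in\{0,1\}^B$, the sequence $y_j+\gamma_j$ thus strictly decreases up to $j_\ell$ and strictly increases afterwards.

Cover $\{0,\dots,B-1\}$ by $r$ intervals of at most $A$ integers, with consecutive intervals sharing one endpoint. Use one unit per interval to compute the minimum of $y_j+\gamma_j$, which is attained uniquely.

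Fix an interval containing $j_\ell$. Earlier intervals attain their minima at their right endpoints, and later ones at their left endpoints. Hence the sum of the $r$ minima, less the values at the $r-1$ shared endpoints, equals $y_{j_\ell}+\gamma_{j_\ell}$. One further unit copies $\xi_\ell$, which makes this expression an affine function of layer $\ell$.

Do this for $\gamma=0$, and for each $i\le k$ with $\gamma_j$ equal to the $i$-th bit of $j$. Subtraction gives the $k$ bits of $j_\ell$ as taps. Then $\xi_{\ell+1}=B\xi_\ell-j_\ell$ is also an affine function of layer $\ell$, which completes the induction. ∎

**Proof of the lower bound.** Let $d'=d-1$ for $\mathcal C_b$ and $d'=d-2$ for $\mathcal C_l$, so that $d'\ge d/3$. Set
$$m=\min\{d',\lfloor S/64\rfloor\},\qquad\sigma=\frac S{8m}\ge8,\qquad k=\Big\lfloor\min\Big\{\frac\sigma6,\ \frac12\log_2\frac{\sigma A}4\Big\}\Big\rfloor\ge1,$$
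and let $L=\lfloor H/2\rfloor-1\ge H/5$.

Since $r\le1+2B/A$ and $k\le B/2$, the width in Lemma 6 is at most $3k+2B^2/A\le\sigma$. So $m$ parallel copies have width at most $S/8$ and generate $\{0,1\}^{mkL}$.

It remains to check that $mkL=\Omega(D)$.

- If $m=\lfloor S/64\rfloor$, then $mk\ge S/128$.
- Otherwise $d/3\le m\le d$. The number $u=\sigma A/4\ge4$ satisfies $2+SA/d\le2+32u\le u^4$. Hence
$$mk\ge\tfrac12\min\Big\{\tfrac S{48},\ \tfrac d{24}\ln(2+SA/d)\Big\}.$$

Apply Lemma 5 with a uniform string. Since $R_{\mathcal C}$ is nondecreasing and $R_{\mathcal C}(\theta D)\ge\theta R_{\mathcal C}(D)$ for $0<\theta\le1$, the theorem follows. ∎

### A.5 Lower Bounds in Theorem 2

Let the seed length be $\kappa=\lceil S^\beta\rceil$, for a small constant $\beta\in(0,\epsilon/3)$. Circuits of size polynomial in $S$ then have size polynomial in $\kappa$.

**Reading the seed.** Lemma 6 with $k=1$ and $A=2$ extracts $\kappa$ bits from one input, using $\kappa$ layers of width 3. With $\kappa$ more units per layer, we copy each bit forward once it is available. From layer $\kappa$ on, every seed bit is an affine function of the current layer. The coefficients have polynomial bit length. There is one input, so Lemma 5 needs two features for $\mathcal C_b$ and three for $\mathcal C_l$. Only the output bits constructed below are designated as taps.

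**Part (a).** Take the functions $F_\zeta$ of Fact 3. For each fixed $i$, the map $\zeta\mapsto F_\zeta(i)$ has a circuit of at most $T=\mathrm{poly}(\kappa)$ NAND gates. Choose $\beta$ so that $T\le S^{\epsilon/3}$ for large $S$. On bits,
$$\mathrm{NAND}(x,y)=\min\{1,\ 3-\tfrac32(x+y)\},$$
and this minimum is attained uniquely. By evaluating one gate per layer and copying the earlier ones, we fit a circuit into $T$ layers of width $T$.

Place $\lfloor S/(16T)\rfloor$ circuits side by side, and repeat this $\lfloor H/(4T)\rfloor$ times, with a new index $i$ for each circuit. For large $S$, the total width is at most $\kappa+3+S/16\le S/8$ and the total depth is at most $\kappa+H/4\le H/2-1$.

On a uniform seed, the outputs form a pseudorandom string of length
$$n_0\ge\frac{SH}{256T^2}\ge S^{1-\epsilon}H.$$
Lemma 5 gives (a).

**Part (b).** Take a local generator with $\kappa^a\ge SH$ and locality $t$. For $t$ given seed bits and a fixed pattern, let $\mathrm{dist}$ be the Hamming distance between them. This is affine in the seed, and
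$$\mathbf 1\{\mathrm{dist}=0\}=-\min\{0,\ 2\,\mathrm{dist}-1\},$$
again without ties. Each output bit is a sum of at most $2^t$ such indicators.

A layer with at most $S/16$ additional units therefore provides $\lfloor S/2^{t+4}\rfloor$ output bits. Using $\lfloor H/4\rfloor$ such layers gives a pseudorandom string of length $\Omega(SH)$, within the same width and depth as before. Lemma 5 gives (b).

**The version with a gap.** Use the $\kappa$ seed bits themselves as the inputs, and omit the layers that read the seed. Then $d\le\kappa+2\le S^\epsilon$ and $m=\kappa\le S/8$ for large $S$. The depth $\lfloor H/4\rfloor$ is admissible for every $H\ge4$, so Lemma 5 again gives (b).

Every unit now depends on $O(1)$ inputs, every tap depends on $O(1)$ units, and all coefficients are $O(1)$. In Lemma 4, each vector $\alpha_F$ thus has $O(1)$ nonzero entries of size $O(1)$, and every $\lambda$ is $\Omega(1)$.

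Consequently, $Q$-values differ by $\Omega(1)$ at the unit states and by $\Omega(\eta)=\Omega(1/N)$ at the decision points. Since $\|w\|_2\le\sqrt d$, the gap is $\Omega(1/(N\sqrt d))$. ∎

## Appendix B: Useful Facts

**Fact 1 (Sauer's lemma for homogeneous halfspaces).** For $v_1,\dots,v_M\in\mathbb R^d$, the vector $(\mathbf 1\{w\cdot v_i<0\})_{i\le M}$ takes at most $\sum_{i\le d}\binom Mi\le\big(e(1+M/d)\big)^d$ values as $w$ ranges over $\mathbb R^d$.

**Fact 2.** Let $Z$ be a weighted sum of independent uniform signs, with variance $v>0$. For every real $a$, $\Pr\big(|a+Z|\ge\sqrt{v/2}\big)\ge1/24$.

*Proof.* We have $\mathbb EZ^4\le3v^2$, so the Paley–Zygmund inequality gives $\Pr(Z^2\ge v/2)\ge1/12$. By symmetry, $aZ\ge0$ on at least half of this event. ∎

**Fact 3 (Håstad et al. 1999; Goldreich, Goldwasser and Micali 1986).** If one-way functions exist, there is a family $F_\zeta:\{0,1\}^\kappa\to\{0,1\}$, $\zeta\in\{0,1\}^\kappa$, with two properties. The map $(\zeta,i)\mapsto F_\zeta(i)$ has polynomial-size circuits. For uniform $\zeta$, the values of $F_\zeta$ at any polynomially many distinct fixed arguments are pseudorandom.
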